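# Classifying Comparison-Based Aggregate Functions by Their Shapley Tractability Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tractability frontier of an aggregate function is the class of self-join-free conjunctive queries for which the Shapley value of a fact is computable in polynomial time under every localized value function. Work on specific functions has produced four frontiers: the ∃-hierarchical, all-hierarchical, q-hierarchical and sq-hierarchical queries. Standke and Kimelfeld (2025) asked for a classification of aggregate functions by general properties. They also asked whether tractability on a single relation always extends to the sq-hierarchical queries.

We study both questions for non-Boolean queries and polynomial-time aggregate functions over the rationals. We prove that every such function that is tractable on single-atom queries, projection included, is tractable on all sq-hierarchical queries. If the function is also nonzero and *comparison-based*, then its frontier is one of the four known classes, and three algebraic properties determine which one. The comparison-based functions include all functions classified by Standke and Kimelfeld, variance, mode, and every function of the sequence of multiplicities. Our lower bounds assume that counting $k$-cliques is not fixed-parameter tractable, even non-uniformly. Under the same assumption, the first result fails if projection is excluded.

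## 1 Introduction

The Shapley value [18] is a standard way to divide the result of a database query among the facts that produced it. Its complexity for conjunctive queries (CQs) was first studied by Livshits, Bertossi, Kimelfeld and Sebag [14]. An *aggregate* CQ $\alpha\circ\tau\circ Q$ evaluates a CQ $Q$, assigns a number to each answer by a value function $\tau$, and applies an aggregate function $\alpha$ to the resulting bag. Throughout, CQs are non-Boolean and have no self-joins, $\alpha$ and $\tau$ are rational-valued and computable in polynomial time, and $\tau$ is *localized*, meaning that it reads the variables of one atom. The *frontier* of $\alpha$ consists of the CQs for which the Shapley value is computable in polynomial time for all such $\tau$.

Frontiers have so far been found one function at a time. For sum and count, the frontier is the class of ∃-hierarchical CQs [14]. Standke and Kimelfeld [19] showed that it is the class of all-hierarchical CQs for min, max and count-distinct; the algorithm for min and max was found independently by Abramovich et al. [1]. For average and quantiles they obtained the q-hierarchical CQs of [3], and for has-duplicates a new class, the sq-hierarchical CQs. Over probabilistic databases, Ré and Suciu [17] classify queries for a fixed list of aggregates, and Fink, Han and Olteanu [8] give tractable classes for monoid aggregates. Khani and Assent [13] give closed forms for aggregates that are polynomials in power sums, without joins.

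These results do not say why the same classes recur, or whether the next aggregate function will need a fifth. Standke and Kimelfeld raise this issue in two forms. They ask for classifications of broad families of aggregate functions by general properties [19, Section 8]. They also ask whether the sq-hierarchical CQs are the "ultimate extension" of a single relation, in the sense that tractability on one relation implies tractability on all of them [19, Section 1].

**Contributions.** We answer the second question positively, with no further assumption on $\alpha$. If $\alpha$ is tractable on the query $Q(x)\leftarrow R(x,y)$, then it is tractable on every sq-hierarchical CQ (Theorem 5.1). If "a single relation" is instead read as excluding projection, the answer is negative unless $\mathrm{FPT}=\#\mathrm{W}[1]$ (Proposition 7.1).

For the first question, we introduce three properties. An aggregate function is *polynomial* if it is a polynomial of bounded degree in the multiplicity of each value. It is *eventually polynomial* if this holds above a fixed multiplicity. It has *finite dimension* if, for some $d$, the effects of inserting the different halves of any $2d$ values are linearly dependent. Table 1 shows how these properties determine the frontier.

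| Properties of a nonzero $\alpha$ | Frontier | Known cases [14, 19] | Further examples |
|---|---|---|---|
| finite dimension; polynomial | ∃-hierarchical | sum, count | number of equal pairs |
| finite dimension; eventually polynomial, not polynomial | all-hierarchical | min, max, count-distinct | range, sum-distinct, top-$k$ sum for fixed $k$ |
| finite dimension; not eventually polynomial | q-hierarchical | average, quantiles | variance, product, parity of count |
| infinite dimension; comparison-based; tractable on $Q(x)\leftarrow R(x,y)$ | sq-hierarchical | has-duplicates | mode, maximum frequency, average-distinct |

*Table 1. The classification. The first three rows assume $\mathrm{FPT}\neq\#\mathrm{W}[1]$, and the last assumes the non-uniform version of this statement. The examples are verified in Appendix A.*

Only the last row requires $\alpha$ to be *comparison-based*. Such a function may depend arbitrarily on the order and the multiplicities of the values, but it combines only boundedly many of the values themselves in each summand. It follows that, under our complexity assumption, there is no fifth frontier among the nonzero comparison-based functions that are tractable on a single atom (Theorem 6.3).

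Each property corresponds to one feature of a query. Beyond the sq-hierarchical CQs, one fact can insert several different values at once. Finite dimension lets us summarize such insertions in an algebra of polynomial dimension. Beyond the q-hierarchical CQs, different facts can produce overlapping sets of answers. We can then still test a bounded number of answers and exclude a set of values, which suffices for eventually polynomial functions. Beyond the all-hierarchical CQs, excluding values becomes hard too, and only the polynomial functions remain.

For the specific functions of [19], the #P-hardness proved there is stronger than our lower bounds. A general classification cannot be stated with #P-hardness unless #P has quasi-polynomial algorithms (Section 7).

**Organization.** Section 2 gives the definitions, and Section 3 develops common tools. Section 4 classifies the functions of finite dimension. Section 5 extends tractability from one atom to the sq-hierarchical CQs, and Section 6 treats infinite dimension. Section 7 examines the assumptions, and Section 8 concludes.

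## 2 Preliminaries

**Conjunctive queries.** A CQ has the form $Q(\vec x)\leftarrow R_1(\vec y_1),\dots,R_q(\vec y_q)$, with distinct relation names and set semantics. The variables of $\vec x$ are *free* and the others are *existential*. We assume that there is at least one free variable. Let $\mathrm{atoms}(x)$ be the set of atoms containing $x$. The CQ is *hierarchical* with respect to a set $Z$ of variables if the sets $\mathrm{atoms}(x)$, $x\in Z$, are pairwise nested or disjoint. It is

- *∃-hierarchical* if this holds for the existential variables;
- *all-hierarchical* if it holds for all variables;
- *q-hierarchical* if it is all-hierarchical and no free $x$ and existential $y$ satisfy $\mathrm{atoms}(x)\subsetneq\mathrm{atoms}(y)$;
- *sq-hierarchical* if it is all-hierarchical and no free $x$ and variable $y$ satisfy $\mathrm{atoms}(x)\subsetneq\mathrm{atoms}(y)$.

**Aggregate queries.** *Values* are rational numbers written in binary. An *aggregate function* $\alpha$ maps finite bags of values to rationals, has $\alpha(\emptyset)=0$, and is computable in polynomial time when the bag is listed with repetitions. A *value function* $\tau$ maps answers to values in polynomial time. It is *localized* if it depends only on the free variables of one atom.

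Database constants are strings. We fix an encoding of pairs (identifier, value) as constants, and write $\mathrm{val}(u)$ for the value encoded in $u$, or $0$ if there is none. For a free variable $x$, the value function $\mathrm{val}(x)$ is localized.

**The Shapley value.** A database $D$ consists of endogenous facts $D^{\mathsf n}$ and exogenous facts $D^{\mathsf x}$. Write $A(D)$ for the result of $\alpha$ on the bag of values $\tau(b)$, $b\in Q(D)$. For $f\in D^{\mathsf n}$ and $n=|D^{\mathsf n}|$,
$$\mathrm{Shapley}(f)=\sum_{E\subseteq D^{\mathsf n}\setminus\{f\}}\frac{|E|!\,(n-|E|-1)!}{n!}\Big(A(D^{\mathsf x}\cup E\cup\{f\})-A(D^{\mathsf x}\cup E)\Big).$$
We call $\alpha$ *tractable on $Q$* if, for every localized $\tau$, this number is computable in polynomial time from $D$ and $f$. The *frontier* of $\alpha$ is the class of CQs on which it is tractable.

**Bags as monomials.** Take an indeterminate $z_a$ for each value $a$, and put $w_a=z_a-1$. A bag $B$ in which $a$ has multiplicity $B(a)$ is identified with the monomial $z^B=\prod_a z_a^{B(a)}$. We extend $\alpha$ linearly to polynomials over $\mathbb Q$. A polynomial $h$ *annihilates* $\alpha$ if $\alpha(z^Xh)=0$ for every bag $X$. The annihilating polynomials form an ideal.

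**Definition 2.1.** An aggregate function $\alpha$

1. is *polynomial* if there is a $c$ such that $w_a^c$ annihilates $\alpha$ for all $a$;
2. is *eventually polynomial* if there is a $c$ such that $(z_aw_a)^c$ annihilates $\alpha$ for all $a$;
3. has *finite dimension* if there is a $d\ge1$ such that, for every set $V$ of $2d$ values, some nonzero linear combination of the monomials $z^S$, with $S\subseteq V$ and $|S|=d$, annihilates $\alpha$;
4. is *comparison-based* if there is a $c$ such that, for all positive integers $m_1,\dots,m_r$, the function
$$(v_1<\dots<v_r)\ \longmapsto\ \alpha(z_{v_1}^{m_1}\cdots z_{v_r}^{m_r})$$
is a sum of functions that each depend on at most $c$ of the $v_i$.

Multiplication by $w_a$ takes a finite difference in the multiplicity of $a$. Thus (1) says that $m\mapsto\alpha(z^Xz_a^m)$ is always a polynomial of degree less than $c$, and (2) says the same for $m\ge c$. In (4) we call $(m_1,\dots,m_r)$ the *multiplicity sequence* of the bag. The summands may depend on it in any way. All functions in Table 1 except product are comparison-based, with $c\le2$.

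**Complexity assumptions.** The problem #Clique asks, for an $n$-vertex graph whose vertices have $k$ colors, for the number of cliques with one vertex of each color. It is #W[1]-complete [10]. So if $\mathrm{FPT}\ne\#\mathrm W[1]$, it has no algorithm running in time $\eta(k)\,n^{O(1)}$ for a computable $\eta$. *Assumption (H)* says that there is no such algorithm even with an advice string of length $\eta(k)\,n^{O(1)}$ that depends only on $k$ and $n$. By the standard reduction [4], (H) follows from the non-uniform Exponential Time Hypothesis.

## 3 General Machinery

### 3.1 Generating Polynomials

Keep each endogenous fact of $D$ independently with probability $t$, and let $B$ be the resulting bag of values. The *generating polynomial* of $D$ is $G_D=\mathbb E[z^B]$. It is a polynomial in $t$ and the $z_a$, of degree at most $|D^{\mathsf n}|$ in $t$. We write $[t^j]G$ for the coefficient of $t^j$, and apply $\alpha$ to each such coefficient.

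The weights in the Shapley formula equal $\int_0^1t^{|E|}(1-t)^{n-|E|-1}dt$. This gives Owen's formula [16]:
$$\mathrm{Shapley}(f)=\int_0^1\alpha(G_{D^+}-G_{D^-})\,dt,\tag{1}$$
where $f$ is exogenous in $D^+$ and absent from $D^-$. By interpolation, an algorithm only needs to evaluate $\alpha(G_D)$ at a given rational $t\in[0,1]$.

### 3.2 Tools for Hardness

We use the following known result.

**Theorem 3.1** ([14, Theorem 4.8]; see also [19, Theorem 3.1])**.** *If $Q$ is not ∃-hierarchical and $\alpha\circ\tau\circ Q$ is not constant, then computing the Shapley value is #P-hard.*

With $\tau=\mathrm{val}(x)$, every bag arises from some database. Hence the theorem applies to every nonzero $\alpha$.

**Graph games.** A *graph game* is a bipartite graph in which every left vertex has a value and every vertex is endogenous or exogenous. The players are the endogenous vertices. Given a coalition, an edge is *alive* if each of its endpoints is exogenous or in the coalition. There are two ways to form the bag passed to $\alpha$:

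- In *edge semantics*, each live edge contributes the value of its left endpoint.
- In *vertex semantics*, each left vertex with a live edge contributes its value once.

A game is *one-sided* if all left vertices are exogenous. Generating polynomials are defined as for databases, and they multiply under disjoint union.

The *star* of a bag $Y$ has one right vertex, adjacent to $|Y|$ exogenous left vertices with the values of $Y$. Put $\xi=z^Y-1$. The generating polynomial of the star is $1+\xi$ if its center is exogenous, and $1+t\xi$ otherwise. If we add a star with an endogenous center to a game with polynomial $G$, then by (1) the center has Shapley value
$$\int_0^1\alpha(\xi G)\,dt.\tag{2}$$
A *star game* is a disjoint union of stars. The two semantics agree on star games.

**Lemma 3.2.** *Let $x$ be a free variable of $Q$ and $y$ another variable. Suppose that some atom contains both, and some atom contains $y$ but not $x$. Then Shapley values of one-sided games reduce to Shapley values for $\alpha\circ\mathrm{val}(x)\circ Q$. The semantics is edge semantics if $y$ is free, and vertex semantics otherwise. If some atom contains $x$ but not $y$, the same holds for all graph games.*

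*Proof.* Discard isolated vertices, which are null players. Name the vertices by constants, so that $\mathrm{val}$ returns the values of left vertices. For every edge $(u,v)$ and every atom, create a fact by substituting $u$ for $x$, $v$ for $y$, and one fixed constant for all other variables.

Choose an atom with $y$ and without $x$. Its facts correspond to the right vertices, and each is endogenous if its vertex is. For a game that is not one-sided, do the same on the left, using an atom with $x$ and without $y$. All other facts are exogenous.

There are no self-joins, and one atom contains both variables. So for every coalition, the homomorphisms of $Q$ correspond to the live edges. Projecting them to the free variables gives the stated semantics. ∎

The next two lemmas recover the integrand of (2) from Shapley values. The first adapts the OR-substitution of Kara, Olteanu and Suciu [12].

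**Lemma 3.3.** *Let $G$ be the generating polynomial of a given one-sided game in vertex semantics, and let $a$ be a value. Then $\alpha(w_aG)\in\mathbb Q[t]$ is computable in polynomial time from Shapley values of such games. If all right vertices of the given game have degree one, the same is true of the queried games.*

*Proof.* Write $G=\sum_{j=0}^Mb_j(1-t)^j$, where $M$ is the number of players. Replace each player by $\ell$ copies with the same neighbors. This substitutes $(1-t)^\ell$ for $1-t$. Now add the star of $\{a\}$. By (2), we obtain $\sum_j\alpha(w_ab_j)/(\ell j+1)$. For $\ell=1,\dots,M+1$, the matrix of this system is the Cauchy matrix $\big(1/(j+\ell^{-1})\big)$ with rescaled rows, so it is invertible. ∎

**Lemma 3.4.** *Let $G$ be a given linear combination of generating polynomials of games, let $\xi=z^Y-1$, and let $\rho\ge1$ be given in unary. Suppose that $\alpha(\xi^\rho G)\in\mathbb Q[t]$ has degree at most $\rho$. Then it is computable in polynomial time from Shapley values of the given games with stars added.*

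*Proof.* By adding stars of $Y$ and using (2), we obtain
$$\int_0^1\alpha\big(\xi(1+\xi)^i(1+t\xi)^{j}G\big)\,dt\qquad(0\le i,j<\rho).$$
For $0\le m<\rho$, the binomial theorem expresses $\xi^{\rho-1-m}(t\xi)^m$ through the products $(1+\xi)^i(1+t\xi)^j$. Hence we know $\int_0^1t^m\alpha(\xi^\rho G)\,dt$ for these $m$.

At $t=0$ every generating polynomial is a single monomial, so the constant coefficient of $\alpha(\xi^\rho G)$ can be computed directly. The other $\rho$ coefficients solve a system with the Cauchy matrix $\big(1/(m+j+1)\big)$, where $0\le m<\rho$ and $1\le j\le\rho$. ∎

In both lemmas we may multiply $G$ by an explicitly given polynomial in the $z_a$, since each monomial is the generating polynomial of an exogenous star.

**A template for reductions.** Consider an instance of #Clique with vertex set $[n]$, $k\ge2$ colors, and answer $\kappa$. Its *items* are its vertices and its edges between distinct colors. There are at most $M=n^2$ items. They fall into $g=k+\binom k2$ *groups*, according to their color or pair of colors.

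There is one *test* for each of the $K=k(k-1)$ ordered pairs $(i,j)$ of distinct colors. It involves vertex group $i$ and edge group $\{i,j\}$, and it gives their items *labels* in $[n]$. A vertex is its own label, and the label of an edge is its endpoint of color $i$. A *selection* consists of one item from each group. It *passes* a test if its two items involved have equal labels. Exactly $\kappa$ selections pass all tests.

Each reduction builds, for every $\sigma\in\{0,1\}^K$, a game whose players are the items. With $G_\sigma$ its generating polynomial, put
$$G^*=\sum_\sigma(-1)^{K-|\sigma|}G_\sigma.$$
Signed sums over colors or gadgets are a standard tool in parameterized counting [5, 6]. Let $\mu_\sigma(E)$ be the monomial of the bag of coalition $E$. Its weight in $G_\sigma$ is $t^{|E|}$ times a power of $1-t$, which gives the following.

**Observation 3.5.** *The coefficient $[t^g]G_\sigma$ is the sum of $\mu_\sigma(E)$ over all selections $E$, plus a linear combination of monomials $\mu_\sigma(E)$ for coalitions that miss a group. The coefficients of this combination do not depend on $\sigma$.*

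### 3.3 Algorithmic Template

**Decomposition trees.** We use the usual recursion for hierarchical queries [7]. Let $Q$ be hierarchical with respect to $Z$. A node of the tree has a set of atoms and an assignment to some variables of $Z$. The root has all atoms and the empty assignment.

- If the atoms split into parts that share no unassigned variable of $Z$, the node is a *product node*, with one child per part.
- Otherwise, if the atoms have an unassigned variable of $Z$, then one such variable occurs in all of them. The node is a *union node*, with one child for each assignment of a constant of $D$ to this variable.
- Otherwise, the node is a *leaf* and has one atom.

The tree has constant depth and polynomial size. Every variable assigned above a leaf occurs in its atom, and there are no self-joins. So different leaves match disjoint sets of facts, and the children of a node are independent.

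**Quotient algebras.** Let $V$ be a finite set of values and $\beta$ a linear functional on $\mathbb Q[z_a:a\in V]$. Let $\mathcal B$ be the quotient of this ring by the ideal of all $h$ such that $\beta(hh')=0$ for every $h'$. The next lemma is the Hankel-matrix construction from the theory of weighted automata [9].

**Lemma 3.6.** *Suppose that $\beta$ is computable on monomials in polynomial time, and that we are given a list $\mathcal M$ of monomials that contains $1$ and spans $\mathcal B$. Then we can compute in polynomial time a basis of $\mathcal B$ and, in this basis, the element $1$, the functional $\beta$, and the matrices of multiplication by the $z_a$. In particular, we can evaluate $\beta$ on any given arithmetic formula in polynomial time.*

*Proof.* A polynomial $h$ is zero in $\mathcal B$ if and only if $\beta(h\mu)=0$ for all $\mu\in\mathcal M$. So Gaussian elimination finds a basis inside $\mathcal M$, as well as the coordinates of $1$ and of each $z_a\mu$. To evaluate a formula, substitute the multiplication matrices for its variables. Their entries have a common denominator of polynomial length, so all intermediate numbers have polynomial length. ∎

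## 4 Functions of Finite Dimension

**Theorem 4.1.** *Assume $\mathrm{FPT}\ne\#\mathrm W[1]$, and let $\alpha$ be a nonzero aggregate function of finite dimension. Its frontier is the class of*

1. *∃-hierarchical CQs, if $\alpha$ is polynomial;*
2. *all-hierarchical CQs, if $\alpha$ is eventually polynomial but not polynomial;*
3. *q-hierarchical CQs, otherwise.*

We begin with the algorithms, which need no complexity assumption.

### 4.1 Algorithms

Let $d$ be as in Definition 2.1. Fix $D$ and a rational $t\in[0,1]$. Let $V$ be the set of values that $\tau$ takes on tuples of constants of $D$.

Order the monomials by degree and then lexicographically. A monomial with at least $2d$ distinct variables is divisible by the leading monomial of an annihilating polynomial on $2d$ of them. We therefore have the following rule.

> (∗) Modulo the polynomials of Definition 2.1(3), a monomial with at least $2d$ variables is a linear combination of smaller monomials.

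This is the argument used in algebraic proofs of the Sauer–Shelah lemma; see [2].

**Lemma 4.2.** *If $\alpha$ has finite dimension, it is tractable on every q-hierarchical CQ.*

*Proof.* Let $N=|Q(D)|$. Let $\beta$ agree with $\alpha$ on monomials of degree at most $N$ and vanish on the others. Then $\beta(G_D)=\alpha(G_D)$. A homogeneous polynomial that annihilates $\alpha$ also annihilates $\beta$. By (∗), the quotient $\mathcal B$ is spanned by the monomials with degree at most $N$ and fewer than $2d$ variables. There are polynomially many of these. By Lemma 3.6, it suffices to construct a formula of polynomial size for $G_D$.

Use the decomposition tree for all variables. At a union node that has an unassigned free variable, q-hierarchy guarantees that some such variable occurs in all atoms of the node. We branch on that variable.

For a node $v$, let $\mathrm{Ans}_v$ be the random set of answers to its subquery, projected to the unassigned free variables. At a union on a free variable, $|\mathrm{Ans}_v|$ is the sum of the children's sizes. At any other union it is their maximum, and at a product node it is their product. So we can compute its distribution bottom-up.

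For the nodes that contain the atom of $\tau$, define
$$G_{v,j}=\mathbb E\prod_{b\in\mathrm{Ans}_v}z_{\tau(b)}^{\,j},$$
where $\tau(b)$ is evaluated with the assignment of $v$. There are three cases.

- If $v$ has no unassigned free variable, then $G_{v,j}=1-\pi+\pi z_a^j$ for a known probability $\pi$ and value $a$.
- If $v$ is a union on a free variable, then $G_{v,j}$ is the product of $G_{v',j}$ over the children $v'$.
- If $v$ is a product node, let $v'$ be the child with the atom of $\tau$. Then $G_{v,j}=\sum_i\pi_iG_{v',ij}$, where $\pi_i$ is the probability that the sizes of the other children have product $i$.

The depth is constant and all exponents are polynomially bounded. Unfolding $G_{\mathrm{root},1}=G_D$ gives the formula. ∎

**Lemma 4.3.** *Let $\alpha$ have finite dimension. If $\alpha$ is eventually polynomial, it is tractable on every all-hierarchical CQ. If $\alpha$ is polynomial, it is tractable on every ∃-hierarchical CQ.*

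*Proof.* Let $\beta$ be the restriction of $\alpha$ to the values $V$. In $\mathcal B$ we have $z_a^c(z_a-1)^c=0$. Together with (∗), this shows that $\mathcal B$ is spanned by the monomials with fewer than $2d$ variables and all exponents below $2c$. So Lemma 3.6 applies.

*Splitting the algebra.* Choose $e\in\mathbb Q[z]$ with $e\equiv0\pmod{z^c}$ and $e\equiv1\pmod{(z-1)^c}$. Then $e_a=e(z_a)$ is idempotent in $\mathcal B$, and $\nu_a=z_a-e_a$ satisfies $\nu_a^c=0$. For $P\subseteq V$ put
$$\varepsilon_P=\prod_{a\in P}e_a\prod_{a\in V\setminus P}(1-e_a).$$
These are orthogonal idempotents with sum $1$, so at most $\dim\mathcal B$ of them are nonzero. The same bound holds for the products over any subset of $V$. We can thus list the nonzero $\varepsilon_P$ by adding one value at a time. In $\varepsilon_P\mathcal B$ we have $z_a=1+\nu_a$ for $a\in P$, and $z_a=\nu_a$ otherwise.

*Bounding the degree.* We claim that $\varepsilon_P\mu=0$ for every monomial $\mu$ in the $\nu_a$ of degree at least $2dc$. Let $\varepsilon_P\neq0$, and let $\mu$ be the largest of the finitely many monomials with $\varepsilon_P\mu\ne0$. Suppose that it has at least $2d$ variables. Rewriting an annihilating polynomial on $2d$ of them gives a nonzero multilinear polynomial $h$ in the $\nu_a$ with $\varepsilon_Ph=0$. The smallest monomial $\mu_0$ of $h$ divides $\mu$. Multiplying $h$ by $\mu/\mu_0$ expresses $\varepsilon_P\mu$ through larger monomials, which all vanish. This is a contradiction. So $\mu$ has fewer than $2d$ variables, each with exponent below $c$, and the claim follows.

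Expanding the product over the answers now gives, in $\mathcal B$,
$$G_D=\sum_P\ \sum_{U\subseteq Q(D),\ |U|<2dc}\pi_{P,U}\ \varepsilon_P\prod_{b\in U}\nu_{\tau(b)}.$$
Here $\pi_{P,U}$ is the probability that all tuples of $U$ are answers and every other answer has its value in $P$. It remains to compute these probabilities.

*All-hierarchical CQs.* Use the decomposition tree for all variables. The *type* of a match of the atoms of a node has two components. One is the set of tuples of $U$ that agree with the match on its free variables. The other is a flag, raised if the match covers the atom of $\tau$ and has a value outside $P$.

The set of types realized at a union node is the union of the children's sets. At a product node, types combine by intersecting the first components and taking the disjunction of the flags. There are constantly many sets of types, so their distribution can be computed bottom-up, one child at a time. The event of $\pi_{P,U}$ says that, at the root, each $\{b\}$ with $b\in U$ occurs as a first component, and no flagged type has first component $\emptyset$.

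*∃-hierarchical CQs.* If $\alpha$ is polynomial, then $e_a=1$ for all $a$. So only $P=V$ occurs, and $\pi_{V,U}$ is the probability that all tuples of $U$ are answers. Use the decomposition tree for the existential variables. The state of a node is the set of $b\in U$ for which its subquery holds when the free variables are set according to $b$. The state of a leaf depends on at most $|U|$ facts. Union nodes take unions of states, and product nodes take intersections. Again we compute the distribution bottom-up. ∎

### 4.2 Hardness

In both reductions, the bag $X$ and the value $a$ are found by exhaustive search, in time that depends only on $k$.

**Lemma 4.4.** *If $\alpha$ is not eventually polynomial, then #Clique reduces in time $\eta(k)n^{O(1)}$ to Shapley values of one-sided games in vertex semantics.*

*Proof.* Choose $X$ and $a$ with $\alpha\big(z^X(z_aw_a)^{K+1}\big)\ne0$. The right vertices of the game for $\sigma$ are the items. The left vertices are the triples $(e,\lambda,\iota)$, where $e$ is a test, $\lambda\in[n]$ and $\iota\in\{0,1\}$. All have value $a$. A vertex item with label $\lambda$ in test $e$ is adjacent to $(e,\lambda,0)$. An edge item with label $\lambda$ in test $e$ is adjacent to $(e,\lambda,\sigma_e)$.

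If $E$ misses a group involved in $e$, then $\mu_\sigma(E)$ does not depend on $\sigma_e$, so $E$ cancels in $G^*$. For a selection, test $e$ contributes the factor $z_a$ if it is passed and $\sigma_e=0$, and the factor $z_a^2$ otherwise. By Observation 3.5,
$$[t^g]G^*=\kappa\,(z_a^2-z_a)^K.$$
Lemma 3.3 computes $\alpha(w_az_az^XG^*)$. Its coefficient of $t^g$ is $\kappa\cdot\alpha\big(z^X(z_aw_a)^{K+1}\big)$, which determines $\kappa$. ∎

**Lemma 4.5.** *If $\alpha$ is not polynomial, then #Clique reduces in time $\eta(k)n^{O(1)}$ to Shapley values of graph games, in either semantics.*

*Proof.* Choose $X$ and $a$ so that the numbers $s_i=\alpha(z^Xw_a^i)$ satisfy $s_{4K}\ne0$. The left vertices are the edge items, all with value $a$, and the right vertices are the vertex items. For each test $e$ with $\sigma_e=1$, join the items of its two groups that have equal labels, and mark these edges with $e$.

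For a set $F$ of edges of the game, let $v(F)$ be the number of its endpoints. Let $m(F)$ be $|F|$ in edge semantics, and the number of left endpoints in vertex semantics. Then
$$G_\sigma=\sum_F(-1)^{|F|-m(F)}\,w_a^{m(F)}\,t^{v(F)}.$$
In edge semantics, this follows by expanding the product of $1+w_a[\text{the edge is alive}]$ over all edges. In vertex semantics, expand the product of $1+w_a[\text{some incident edge is alive}]$ over the left vertices, using inclusion–exclusion at each. Left degrees are at most two, so $v(F)\le3m(F)$ and $m(F)\le2M$.

Only the sets $F$ that contain all $K$ marks survive in $G^*$. Such a set touches every group. Hence $m(F)\ge K'$, where $K'=K$ in edge semantics and $K'=K/2$ in vertex semantics. Moreover, $v(F)=g$ exactly when $F$ consists of the $K$ edges of a selection that passes all tests. Therefore
$$[t^g]G^*=(-1)^{K-K'}\kappa\,w_a^{K'}.$$

Start with $i=4K$. As long as $i<M+K$ and $s_{i'}\ne0$ for some $i'\in(i,i+2M]$, replace $i$ by $i'$. We end with $i=O(M+K)$ and $s_i\ne0$. Put $\rho=i-K'\ge3K$.

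We claim that $\alpha(w_a^\rho z^XG^*)$ has degree at most $\rho$. If $i\ge M+K$, this holds because there are at most $M$ players. Otherwise $s_{i+1}=\dots=s_{i+2M}=0$. Then the terms with $m(F)>K'$ vanish, and the others have $v(F)\le3K'\le\rho$.

So Lemma 3.4 computes this polynomial. Its coefficient of $t^g$ is $\pm\kappa s_i$. ∎

*Proof of Theorem 4.1.* Lemmas 4.2 and 4.3 give tractability, and Theorem 3.1 excludes the CQs that are not ∃-hierarchical.

Suppose that $Q$ is ∃-hierarchical but not all-hierarchical. Then two variables have overlapping, incomparable sets of atoms, and one of them is free. By Lemmas 3.2 and 4.5, $\alpha$ is intractable on $Q$ unless it is polynomial.

Suppose that $Q$ is all-hierarchical but not q-hierarchical. Then $\mathrm{atoms}(x)\subsetneq\mathrm{atoms}(y)$ for a free $x$ and an existential $y$. By Lemmas 3.2 and 4.4, $\alpha$ is intractable on $Q$ unless it is eventually polynomial. ∎

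## 5 Sq-Hierarchy Is Enough

This section makes no structural assumption on $\alpha$ and no complexity assumption.

**Theorem 5.1.** *If an aggregate function is tractable on $Q(x)\leftarrow R(x,y)$, then it is tractable on every sq-hierarchical CQ.*

There are two obstacles. A single atom gives its answers only probabilities of a special form, such as $1-(1-t)^c$. It also cannot repeat each of its answers $m$ times, as a cross product does. The following lemma overcomes both. Its proof computes modulo small primes, an idea that Valiant [20] used to remove weights from the permanent.

**Lemma 5.2.** *Let $(F_\omega)$ be a family of multilinear polynomials over $\mathbb Q$, indexed by strings. Suppose that $F_\omega$ has $n\le|\omega|$ variables and coefficients of absolute value at most $2^{|\omega|^{O(1)}}$. Suppose also that, for all positive integers $c_1,\dots,c_n$, the univariate polynomial $F_\omega(s^{c_1},\dots,s^{c_n})$ is computable in time polynomial in $|\omega|+\sum_ic_i$. Then $F_\omega$ can be evaluated at any given rational point in deterministic polynomial time.*

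*Proof.* Write $F=F_\omega$, and let $\Delta$ be the least common denominator of its coefficients.

*The length of $\Delta$ is polynomial.* Choose $c_1,\dots,c_n$ independently and uniformly from $[2n]$. Let $\Delta_c$ be the least common denominator of the coefficients of $F(s^{c_1},\dots,s^{c_n})$. By the bound on the running time, $\log\Delta_c$ is polynomial in $|\omega|$.

Let $p$ be a prime, and let $p^v>1$ be its exact power in $\Delta$. Consider the monomials of $F$ whose coefficients have a denominator divisible by $p^v$. By the isolation lemma [15], with probability at least $1/2$, exactly one of them has minimum weight under $c$. Its denominator then cannot cancel, so $p^v$ divides $\Delta_c$. Summing over the primes gives $\mathbb E[\log\Delta_c]\ge\frac12\log\Delta$.

*Evaluation.* Let $u\in\mathbb Q^n$. By interpolating along the line $u+\varepsilon(1,\dots,1)$, we may assume that no $u_i$ is zero. Call a prime *bad* if it divides $\Delta$ or the numerator or denominator of some $u_i$. There is a polynomial bound $L$ in the input length such that at most $L$ primes are bad, and the numerator and denominator of $F(u)$ have absolute value at most $2^L$.

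Let $p$ be a prime that is not bad. By exhaustive search, find a primitive root $\gamma$ modulo $p$ and exponents $c_i\in[p-1]$ with $\gamma^{c_i}\equiv u_i$. Then
$$F(u)\equiv F(\gamma^{c_1},\dots,\gamma^{c_n})\pmod p,$$
and the right side is computable in time polynomial in $p$ and $|\omega|$.

Divide the first $(2L+1)(2L+2)$ primes into $2L+1$ batches of equal size. The product of each batch exceeds $2^{2L+1}$. For a batch without bad primes, Chinese remaindering and rational reconstruction [11, Section 5.10] return $F(u)$. Other batches may fail or return a wrong number. At least $L+1$ batches have no bad prime, so we output the majority. ∎

*Proof of Theorem 5.1.* We show that
$$\alpha\Big(\prod_{i=1}^n(\lambda_i+\mu_iz_{a_i}^m)\Big)\tag{3}$$
is computable in polynomial time, given values $a_i$, rationals $\lambda_i,\mu_i$, and $m\ge1$ in unary. We apply Lemma 5.2 twice. Its bound on the coefficients holds both times, since each coefficient is a signed sum of at most $4^n$ outputs of $\alpha$ on inputs of polynomial length.

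*The case $m=1$.* Let $F(u)=\alpha\big(\prod_i(1+(1-u_i)w_{a_i})\big)$. Telescoping, and using $\alpha(1)=\alpha(\emptyset)=0$, we get
$$F(s^{c_1},\dots,s^{c_n})=\sum_i(1-s^{c_i})\,\alpha\Big(w_{a_i}\prod_{j<i}\big(1+(1-s^{c_j})w_{a_j}\big)\Big).$$
With $s=1-t$, the inner product is the generating polynomial of a one-sided game in vertex semantics. In this game, left vertex $j$ has $c_j$ endogenous neighbors, each of degree one. Games whose right vertices have degree one are databases for $Q(x)\leftarrow R(x,y)$, with one fact per right vertex.

So Lemma 3.3 computes the sum, and Lemma 5.2 evaluates $F$ everywhere. Rescaling the factors gives (3) for $m=1$ whenever all $\lambda_i+\mu_i$ are nonzero. In the remaining cases, replace each $\lambda_i$ by $\lambda_i+\varepsilon$ and interpolate in $\varepsilon$.

*General $m$.* Let $F_m(u)=\alpha\big(\prod_i(1-u_iz_{a_i}^m)\big)$. By the first case and interpolation, we can compute
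$$\alpha\Big(\prod_{i=1}^n\prod_{j=0}^{m-1}(1-\zeta^js^{c_i}z_{a_i})\Big)\in\mathbb Q[\zeta,s].$$
Reduce it modulo the $m$-th cyclotomic polynomial in $\zeta$. For a primitive $m$-th root of unity, $\prod_j(1-\zeta^jy)=1-y^m$. So the result is $F_m(s^{mc_1},\dots,s^{mc_n})$, from which we read off $F_m(s^{c_1},\dots,s^{c_n})$. By Lemma 5.2 we can evaluate $F_m$ everywhere. Rescaling and interpolation give (3) as before.

*Sq-hierarchical CQs.* Split $Q$ into connected components. Each component with variables has a variable that occurs in all its atoms. By sq-hierarchy, every free variable of the component does so too. Hence distinct answers of a component depend on disjoint sets of facts and are independent. Their probabilities are those of Boolean hierarchical CQs, which the decomposition tree computes.

Let the component that contains the atom of $\tau$ have possible answers with values $a_1,\dots,a_n$ and probabilities $\pi_1,\dots,\pi_n$. Let $p_m$ be the probability that the product of the numbers of answers of the other components is $m$. It is computable by convolution, and $m$ is polynomially bounded. Then
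$$\alpha(G_D)=\sum_{m\ge1}p_m\ \alpha\Big(\prod_i(1-\pi_i+\pi_iz_{a_i}^m)\Big).$$
Every term has the form (3), and (1) completes the proof. ∎

## 6 Functions of Infinite Dimension

**Theorem 6.1.** *Assume (H). A comparison-based aggregate function of infinite dimension is intractable on every CQ that is not sq-hierarchical.*

By Theorem 3.1, we may assume that $Q$ is ∃-hierarchical. Whether or not it is all-hierarchical, it then has variables $x$ and $y$ as in the first part of Lemma 3.2. So it suffices to reduce #Clique, with advice, to Shapley values of star games.

We first find many intervals in which $\alpha$ detects whether two values are equal. We then use these intervals as tests, and finally extract the number of cliques from Shapley values.

### 6.1 Finding Equality Tests

A *step* on an interval $[a,b]$, where $a<b$, is a polynomial
$$z_a^pz_b^q-z_a^{p+q}\qquad(p\ge0,\ q\ge1).$$
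It is a *slide* if $p=0$ and a *split* otherwise. An *$(s,\ell)$-witness* is a product of $s$ slides, $\ell$ splits and a monomial $z^X$ such that

- the intervals of the steps are pairwise disjoint,
- $X$ has no value in these intervals, and
- $\alpha$ is nonzero on the product.

We can remove any step from a witness by expanding it and keeping a suitable one of its two monomials.

**Lemma 6.2.** *There are $s$ and $\ell_0$ such that $(s,\ell)$-witnesses exist for all $\ell$, but no $(s+1,\ell_0)$-witness exists.*

*Proof.* Let $d\ge1$. Since the dimension is infinite, there are values $a_1<b_1<\dots<a_d<b_d$ and a bag $X$ with
$$\alpha\Big(z^X\prod_{i=1}^d(z_{b_i}-z_{a_i})\Big)\ne0.$$
Subdivide each interval at the values of $X$ inside it, and write $z_{b_i}-z_{a_i}$ as a telescoping sum. By passing to a nonzero term, we may assume that $X$ has no value in the interior of an interval. Now absorb the copies of the endpoints into the factors, using
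$$z_a^pz_b^q(z_b-z_a)=(z_a^pz_b^{q+1}-z_a^{p+q+1})-(z_a^{p+1}z_b^q-z_a^{p+q+1}).$$
Each term on the right is a step or zero. So there is a witness with $d$ steps.

Let $c$ be the constant of Definition 2.1(4). There is no $(c+1,0)$-witness. Indeed, all monomials of such a product have the same multiplicity sequence, and each summand of $\alpha$ is unaffected by one of the slides.

Hence every witness has at most $c$ slides, and $(0,\ell)$-witnesses exist for all $\ell$. Take the largest $s$ for which $(s,\ell)$-witnesses exist for all $\ell$. ∎

Given $k$, fix an $(s,\ell_0+3K)$-witness and write it as
$$z^X\,C\,W_0W_1W_2.$$
Here $C$ is the product of the $s$ slides and $\ell_0$ of the splits, and each $W_i$ is a product of $K$ splits. The factor $C$ makes $\alpha$ insensitive to the positions of values in the other intervals, in the following sense.

> **Invariance.** Let $\mu$ and $\mu'$ be monomials with no values in the intervals of $C$. Suppose that they agree outside an interval $J$ of some $W_i$, and have the same multiplicity sequence inside $J$. Then $\alpha(C\mu)=\alpha(C\mu')$.

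To see this, let $v_1<\dots<v_r$ and $v_1'<\dots<v_r'$ be their values in $J$. In either monomial, move all copies of the $j$-th value to $\max(v_j,v_j')$, for $j=r,\dots,1$. No move meets another value. The change caused by a move is therefore $\alpha$ of a product of $C$, a slide, and a monomial that avoids their intervals. This is zero, since there is no $(s+1,\ell_0)$-witness. Both sequences of moves end in the same monomial.

### 6.2 The Games

Fix $i\in\{0,1,2\}$, and assign one split of $W_i$ to each test $e$. Let $p_e$ and $q_e$ be its exponents. Let $v_{e,1}<\dots<v_{e,2n}$ be equally spaced *grid values* in its interval, including both endpoints.

The game for $\sigma$ has one endogenous star for each item. For each test $e$ in which the item has a label $\lambda$, the bag of its star contains

- $p_e$ copies of $v_{e,2\lambda-1}$, if it is a vertex item;
- $q_e$ copies of $v_{e,2\lambda-1+\sigma_e}$, if it is an edge item.

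Let $G_i^*$ be the resulting signed sum. Let $\psi_j$ be the substitution $z_a\mapsto z_a^j$ for all $a$. It maps generating polynomials of star games to generating polynomials of star games.

We claim that for every $j\ge1$, and every polynomial $h$ whose values avoid the intervals of $C$ and $W_i$,
$$\alpha\big(C\,h\,\psi_j([t^g]G_i^*)\big)=\kappa\cdot\alpha\big(C\,h\,\psi_j(W_i)\big).\tag{4}$$

We use Observation 3.5. If a coalition misses a group involved in $e$, its multiplicity sequence in the interval of $e$ does not depend on $\sigma_e$. The same is true of a selection that fails $e$: the sequence is $(p_e,q_e)$ or $(q_e,p_e)$, according to the order of the two labels. By invariance, these coalitions cancel.

For a selection that passes $e$, the sequence is $(p_e,q_e)$ if $\sigma_e=1$, and $(p_e+q_e)$ if $\sigma_e=0$. These are the sequences of the two monomials of the split. By invariance, each selection that passes all tests contributes $\alpha(ChW_i)$. This proves (4) for $j=1$. For general $j$, multiply all multiplicities in the argument by $j$.

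### 6.3 Extracting the Count

Lemma 3.4 introduces a factor $\xi^\rho$, and this factor could make the right side of (4) vanish. We distinguish two cases. In the first, some factor of high order keeps it nonzero. In the second, high-order differences vanish, and we use this to lower the degree in $t$.

Let $V$ be the set of grid values of $W_1$ and $W_2$. A *$w$-monomial* is a monomial in the $w_a$ with $a\in V$. Let $I^r$ be the linear span of the $w$-monomials of degree at least $r$. Put
$$N=|V|\,M,\qquad L=\deg(W_1W_2),\qquad\Lambda=NML+2KN^2,\qquad\beta(h)=\alpha(z^XCW_0\,h).$$
Note that $\beta(W_1W_2)\ne0$.

**Case 1: $\beta(h)\neq0$ for some $h\in I^N$ of degree at most $\Lambda$.** We may take $h$ to be a $w$-monomial. By the choice of $N$, it is divisible by some $w_a^M$. Expanding the other factors gives a bag $X'$ over $V$ with $|X'|\le\Lambda$ and $\beta(z^{X'}w_a^M)\ne0$.

The degree of $G_0^*$ in $t$ is at most $M$. So Lemma 3.4, with $\xi=w_a$ and $\rho=M$, computes $\alpha(w_a^Mz^Xz^{X'}CG_0^*)$. By (4), its coefficient of $t^g$ is $\kappa\,\beta(z^{X'}w_a^M)$. This determines $\kappa$.

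**Case 2: $\beta$ vanishes on all $h\in I^N$ of degree at most $\Lambda$.** Define linear operators $\Pi_0,\dots,\Pi_{N-1}$ by the Vandermonde system
$$\psi_j=\sum_{r=0}^{N-1}j^r\,\Pi_r\qquad(j=1,\dots,N).$$
Each $\Pi_r$ is a rational combination of $\psi_1,\dots,\psi_N$, so it multiplies degrees by at most $N$. On polynomials over $V$,
$$\sum_r\Pi_r=\mathrm{id},\qquad\Pi_r(I^0)\subseteq I^r,\qquad\Pi_r(I^{r+1})\subseteq I^N.\tag{5}$$

The first identity is the equation for $j=1$. For the other two, let $\mu$ and $\mu'$ be $w$-monomials of degrees $m$ and $m'<N$. We have $\psi_j(w_a)=\sum_{l\ge1}\binom jlw_a^l$. So the coefficient of $\mu'$ in $\psi_j(\mu)$ is a polynomial in $j$ that has degree at most $m'$ and is divisible by $j^m$. Its coefficient of $j^r$ is the coefficient of $\mu'$ in $\Pi_r(\mu)$. This is zero unless $m\le r\le m'$, which proves (5).

By the first identity, there are $r_1$ and $r_2$ with $\beta\big(\Pi_{r_1}(W_1)\,\Pi_{r_2}(W_2)\big)\ne0$. Exchange $W_1$ and $W_2$ if needed, so that $r_1\le r_2$. We have $r_1\ge1$, since $\Pi_0(W_1)\in I^N$. We will use $W_1$ for the tests and $W_2$ to supply the factor $\xi^\rho$.

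For polynomials $h$ over the $2K$ endpoints of the intervals of $W_2$, put $\gamma(h)=\beta\big(h\,\Pi_{r_1}(W_1)\big)$. By the assumption of Case 2, $\gamma$ vanishes on all $w$-monomials with degree between $N$ and $\Lambda-N\deg W_1$. The latter bound is at least $N\deg W_2$ and at least $2KN^2$. Since $\gamma(\Pi_{r_2}(W_2))\ne0$, it follows from (5) that $\gamma$ is nonzero on some $w$-monomial with degree in $[r_2,N)$. Let $\rho$ be the largest such degree, so that $\rho\ge r_2\ge r_1$.

Let $Y$ be a bag over these $2K$ endpoints, with multiplicities at most $\rho$, and let $\xi=z^Y-1$. Then $\xi^\rho$ is $\big(\sum_aY(a)w_a\big)^\rho$ plus a combination of $w$-monomials with degrees in $(\rho,2K\rho^2]$. Since $\gamma$ vanishes on those,
$$\gamma(\xi^\rho)=\gamma\Big(\big(\textstyle\sum_aY(a)w_a\big)^\rho\Big).$$
The right side is a nonzero polynomial of degree $\rho$ in the numbers $Y(a)$. So it is nonzero at some point of $\{0,\dots,\rho\}^{2K}$. Fix such a $Y$.

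Now let $G=z^XCW_0\,\Pi_{r_1}(G_1^*)$. This is a linear combination of generating polynomials of star games. Each $G_\sigma$ is a product of factors $1+t(z^B-1)$, so $[t^j]G_1^*$ lies in $I^j$. It has degree at most $ML$. For $j>\rho$, it follows from (5) that $\xi^\rho\,\Pi_{r_1}([t^j]G_1^*)$ lies in $I^N$, and its degree is at most $\Lambda$. Hence $\beta$ vanishes on it.

Thus $\alpha(\xi^\rho G)$ has degree at most $\rho$, and Lemma 3.4 computes it. Apply (4) with $h=z^XW_0\xi^\rho$, taking the combination of the $\psi_j$ that gives $\Pi_{r_1}$. It shows that the coefficient of $t^g$ is $\kappa\,\gamma(\xi^\rho)$. This determines $\kappa$.

**The advice.** The advice consists of the witness, the case, and either $(a,X')$ or $(r_1,\rho,Y)$ with the order of $W_1$ and $W_2$. It depends only on $k$ and $n$. The numbers $N$ and $\Lambda$, the length of the advice, and the number and sizes of the games are all at most $\eta(k)n^{O(1)}$. The nonzero number by which we divide is $\alpha$ of an explicit polynomial of that size. This proves Theorem 6.1. ∎

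Theorems 4.1, 5.1 and 6.1 together give the classification.

**Theorem 6.3.** *Assume (H). Let $\alpha$ be a nonzero comparison-based aggregate function that is tractable on $Q(x)\leftarrow R(x,y)$. If $\alpha$ has infinite dimension, its frontier is the class of sq-hierarchical CQs. Otherwise, its frontier is the class of ∃-hierarchical, all-hierarchical or q-hierarchical CQs, as specified in Theorem 4.1.*

## 7 Discussion: The Role of the Assumptions

**Projection.** Theorem 5.1 assumes tractability on a single atom with an existential variable. That variable is needed.

**Proposition 7.1.** *There is an aggregate function that is tractable on every query $Q(\vec x)\leftarrow R(\vec x)$ but, unless $\mathrm{FPT}=\#\mathrm W[1]$, is intractable on the sq-hierarchical query $Q(x)\leftarrow R(x),S(x)$.*

The proof is in Appendix B. It exploits a cubic identity that holds for binomial distributions but fails for other sums of independent bits.

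**Parameterized hardness.** Let $\ell(a)=1+\lfloor\log_2\|a\|\rfloor$, where $\|a\|$ is the encoding length of $a$, and let
$$\alpha(B)=\sum_a\binom{B(a)}{\ell(a)}.$$
This function is comparison-based, and it has finite dimension by the criterion in Appendix A. It is not eventually polynomial, because $\ell$ is unbounded. So it belongs to case (3) of Theorem 4.1.

However, its expectation is a sum, over sets $U$ of logarithmically many tuples, of the probability that all tuples of $U$ are answers. The last algorithm in the proof of Lemma 4.3 computes each probability with $2^{|U|}$ states per node. The Shapley value is thus computable in quasi-polynomial time on every ∃-hierarchical CQ. It cannot be #P-hard there unless all of #P has quasi-polynomial algorithms.

**Finite value domains.** Suppose that all values come from a fixed finite set, as with categorical attributes. Then Definition 2.1(3) holds vacuously, and the proofs of Section 4 use no values outside the set. So Theorem 4.1 classifies *every* nonzero aggregate function over a finite value domain. In particular, the sq-hierarchical frontier requires infinitely many possible values.

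## 8 Concluding Remarks

We showed that tractability on a single atom with projection always extends to the sq-hierarchical CQs. Under (H), the nonzero comparison-based functions with this property have exactly the four frontiers known from specific examples. Our algorithms compute the whole polynomial $\alpha(G_D)$. They therefore also give the Banzhaf value, which is the integrand of (1) at $t=1/2$, up to normalization.

Three questions remain open. We do not know whether a function of infinite dimension that is not comparison-based can have a frontier strictly between the sq-hierarchical and the q-hierarchical CQs. We do not characterize which functions of infinite dimension are tractable on a single atom. Finally, the reduction of Section 6 uses advice, and it would be good to make it uniform.

## A The Examples of Table 1

**Finite dimension.** A *threshold count* of a bag is the number of its elements that are at most $\theta$, or less than $\theta$, for some $\theta$. Suppose that there is an $r$ such that, over every finite set of values, $\alpha(B)$ is a sum of terms that each depend only on $|B|$ and on at most $r$ threshold counts. Then
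$$\prod_{i=1}^{r+1}(z_{b_i}-z_{a_i})$$
annihilates $\alpha$ whenever $a_1<b_1<\dots<a_{r+1}<b_{r+1}$. Indeed, each count is affected by at most one factor, so each term is unaffected by some factor. Hence $\alpha$ has finite dimension.

This criterion covers all examples in the first three rows except product. Variance has one term for each pair of values, with $r=4$. The other functions have one term for each value $a$, which uses the two counts at $\theta=a$. Product is annihilated by $bz_a-az_b$.

**Dependence on one multiplicity.** Sum, count and the number $\sum_a\binom{B(a)}2$ of equal pairs are polynomial. The functions in the second row are constant in each multiplicity above a fixed threshold, but are not always constant in it.

For the third row, take one $0$ and $m$ copies of $1$. The average is $m/(m+1)$, the variance is $m/(m+1)^2$, and the parity of the count alternates. The product of $m$ copies of $2$ is $2^m$. A quantile of many zeros and $m$ ones is eventually $1$, but it is $0$ on an arbitrarily long initial range of $m$. So none of these functions is eventually polynomial.

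**Infinite dimension.** Let $|V|=2d$ and $a<b<\min V$. It suffices to give polynomials $h_T$ such that the matrix $\big(\alpha(z^Sh_T)\big)$, indexed by the $d$-subsets $S,T$ of $V$, is invertible.

- For has-duplicates and maximum frequency, take $h_T=z^{V\setminus T}$. The entries are $1-[S=T]$ and $2-[S=T]$, respectively.
- For mode, with ties resolved towards the least value, take $h_T=z^{V\setminus T}(z_b-z_a)$. The entries are $(b-a)[S=T]$.
- For the average of the distinct values, take $h_T=z^T(z_b-z_a)$. The entries are $(b-a)\int_0^1t^{|S\cup T|}dt$. For $0<t<1$, the matrix $(t^{|S\cup T|})$ is a principal submatrix of a Kronecker power of the positive definite matrix $\begin{pmatrix}1&t\\t&t\end{pmatrix}$. So its integral is positive definite.

These four functions are tractable on $Q(x)\leftarrow R(x,y)$. For this query, the multiplicities of distinct values are independent, and their distributions are computable by convolution. The probability that all multiplicities are at most $m$ is a product over the values. So is the probability that the mode is $a$ and has multiplicity $m$. For average-distinct, compute for each value the distribution of the number of other values present.

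## B Proof of Proposition 7.1

Put
$$\Phi(f_1,f_2,f_3,f_4)=f_2^2f_3-3f_1f_3^2+2f_1f_2f_4.$$
This vanishes when $f_i=\binom ni$. Indeed, dividing by $f_1f_2f_3$ gives $\frac{n-1}2-(n-2)+\frac{n-3}2=0$ for $n\ge3$, so it vanishes as a polynomial in $n$. We call $(2,2,3)$, $(1,3,3)$ and $(1,2,4)$ the *patterns*. Their *coefficients* are $1$, $-3$ and $2$.

**The source problem.** An *instance* is a cubic graph $H$ on $k$ vertices, with a relation $E_e\subseteq[n]^2$ for each edge $e$. A *solution* is a map $V(H)\to[n]$ that satisfies all relations. Counting solutions is #W[1]-hard with parameter $k$. To reduce from #Clique with $k'\ge4$ colors, replace each vertex of the complete graph on the colors by a cycle of length $k'-1$. Cycle edges carry equality on the color class, and the other edges carry adjacency. Note that $k$ is even, since $H$ is cubic. Number the edges at each vertex by $1,2,3$.

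**The aggregate function.** Reserve two disjoint sets of values that can be encoded and decoded in polynomial time.

- A *descriptor* encodes an instance, padded to length at least $2^k+n$.
- A *token* encodes a triple $(v,i,s)$, where $s\in\{\pm1\}^3$ and $s_1s_2s_3=1$.

For a vertex $v$ of an instance, let $T_v$ be the set of the $4n$ tokens $(v,i,s)$ with $i\in[n]$.

A *placement* consists of a descriptor and, for each vertex $v$ of its instance, a pattern and an ordered triple of distinct tokens from $T_v$. Its *bag* contains the descriptor once, and the three tokens of each $v$ with the multiplicities in the pattern of $v$. Its *weight* is the product of the pattern coefficients and of one factor per edge. Suppose that $e$ is edge number $j$ at $v$ and edge number $j'$ at $v'$. If the corresponding tokens are $(v,i,s)$ and $(v',i',s')$, the factor of $e$ is $s_js'_{j'}[(i,i')\in E_e]$.

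Let $\alpha(B)$ be the total weight of the placements with bag $B$. At most $18^k$ placements need to be checked, so the padding makes $\alpha$ computable in polynomial time.

**Tractability without projection.** For $Q(\vec x)\leftarrow R(\vec x)$, let value $a$ have $x_a$ exogenous and $n_a$ endogenous facts. The coefficient of $z^B$ in $G_D$ is
$$\prod_a\binom{n_a}{B(a)-x_a}$$
times a factor that depends only on $t$, $|B|$ and $D$. Fix a descriptor among the values of $D$. All its placements have bags of size $7k+1$. So it suffices to sum, over these placements, the weight times the displayed product.

This sum is zero if some exogenous value is neither the descriptor nor a token of its instance. Otherwise, up to the factor of the descriptor, it is the contraction of a tensor network on $H$. The edges carry the edge factors. The tensor at $v$ is indexed by triples $(a,b,c)\in T_v^3$. It is zero unless they are distinct, and then it is the sum over the patterns of the coefficient times the binomial factors of all tokens in $T_v$.

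We claim that this tensor is a sum of at most $12$ terms, each a function of one index times a function of the other two. If some token of $T_v$ is exogenous, it must be one of the three indices, which gives three such terms. Otherwise the tensor is
$$\big(1-[a=b]-[a=c]-[b=c]+2[a=b=c]\big)\sum_{m}\mathrm{coef}(m)\binom{n_a}{m_1}\binom{n_b}{m_2}\binom{n_c}{m_3},\tag{6}$$
where $m$ ranges over the patterns and the first factor is the indicator that $a,b,c$ are distinct. The part with $[a=b=c]$ vanishes by the identity for $\Phi$. Twelve terms of the required form remain.

Expanding all vertex tensors gives at most $12^k$ networks that consist of paths and cycles. Each is evaluated by matrix multiplication. Because of the padding, the total time is polynomial.

**Hardness on $Q(x)\leftarrow R(x),S(x)$.** Given an instance, create one answer whose value is its descriptor and which depends on a single endogenous fact $f$. For each token of the instance, create three answers with that value. Two of them depend on one endogenous fact each, and the third depends on two. Their probabilities are $t$, $t$ and $t^2$.

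Let $f_i(t)$ be the probability that a given token has multiplicity $i$. Then $f_1=2t+O(t^2)$, $f_2=t^2+O(t^3)$, $f_3=t^4$ and $f_4=0$. Hence $\Phi(f_1,\dots,f_4)=t^8+O(t^9)$ is a nonzero polynomial.

Without $f$, the aggregate is zero. With $f$, its expectation is $(\Phi f_0^{4n-3})^k$ times the sum, over all choices of distinct triples, of the product of the edge factors. Expand the indicator of distinctness at each vertex as in (6). Every term except $2[a=b=c]$ leaves one token unconstrained, and summing over its four sign vectors gives zero. In the remaining term, the signs contribute $2\sum_ss_1s_2s_3=8$, and the vertex uses one element of $[n]$ on all three edges. By (1),
$$\mathrm{Shapley}(f)=8^k\cdot\#\{\text{solutions}\}\cdot\int_0^1\big(\Phi f_0^{4n-3}\big)^k\,dt.$$
The integral is computable in polynomial time, and it is positive because $k$ is even. The database has size $2^{O(k)}n^{O(1)}$. So tractability on this query would imply $\mathrm{FPT}=\#\mathrm W[1]$. ∎
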